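\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\CAT}{\mathrm{CAT}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Barycenters in Gromov hyperbolic spaces\\ via comparison with the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of Ohta's three theorems on barycenters in geodesic $\delta$-hyperbolic spaces:
the Wasserstein contraction property and, for iterations staying in a bounded set,
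the deterministic approximation and the law of large numbers, each with an error depending on $\delta$.
All three follow from one elementary comparison with the real line.
For data of bounded diameter, the error in the contraction property improves from order $\delta^{1/4}$ to $\delta^{1/2}$.
We also obtain a mean square estimate for the random iteration in which boundedness is replaced by a finite second moment.
\end{abstract}

\section{Introduction}

This article concerns the results of Ohta \cite{Oh} on barycenters in a geodesic $\delta$-hyperbolic space $(X,d)$.
A \emph{barycenter} of a probability measure $\mu$ with finite second moment is a minimizer of $x \mapsto \int_X d^2(x,z) \,\mu(dz)$.
In complete $\CAT(0)$-spaces, barycenters are $1$-Lipschitz with respect to the Wasserstein distance $W_1$,
and they can be approximated by moving repeatedly toward random samples (Sturm \cite{St})
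or, for finitely supported measures, toward the points of the support in cyclic order (Lim--P\'alfia \cite{LP}; see also \cite{Ba,OP}).
Ohta showed that these three facts persist in $\delta$-hyperbolic spaces up to additive errors
\cite[Theorems~4.5, 6.1, 5.2]{Oh}.
Our purpose is to prove his three theorems, with the same or smaller constants, by a much shorter route.

Let $\cB(\mu,\ve)$ be the set of minimizers up to an error $\ve$ (see Section~\ref{sc:pre}).
For $\mu,\nu$ with finite first moments, $x \in \cB(\mu,\ve_1)$ and $y \in \cB(\nu,\ve_2)$, we prove the \emph{contraction property}
\[ d(x,y) \le W_1(\mu,\nu) +6\delta +\sqrt{8\delta M +16\delta^2 +2(\ve_1+\ve_2)}, \]
where $M=\int_X d(x,\cdot) \,d\mu +\int_X d(y,\cdot) \,d\nu$ (Theorem~\ref{th:W}).
This implies the estimate in \cite{Oh}, whose error is of order $\delta^{1/4}$ (Corollary~\ref{co:W}).
The proof in \cite{Oh} works in $X \times X \times \R$.
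It uses the tripod lemma to obtain an approximate Busemann convexity,
and combines this with an approximate $\CAT(0)$-inequality to control the projection onto $\{d(x,y) \le r\}$.
We keep from it the idea of moving $x$ and $y$ toward each other.
The difference is that we estimate the effect of this move directly:
each point of $X$ is replaced by a real number, and one is left with expanding two squares.

For the \emph{law of large numbers}, let $S_{k+1}$ be obtained by moving from $S_k$ toward an independent sample of $\mu$
by a fixed fraction $t \in (0,1)$ of the distance.
If a barycenter $p$, the support of $\mu$ and all the $S_k$ lie in a set of diameter $D$, then
\[ \E\big[ d^2(p,S_k) \big] \le (1-t)^k d^2(p,S_0) +tD^2 +\frac{4D\delta}{t} \]
for every $k$, and Ohta's theorem follows (Theorem~\ref{th:LLN}).
In \cite{Oh}, this theorem and its deterministic counterpart rest on a three-case estimate for the proximal operator (Lemma~5.1 there)
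and on a variance inequality (Proposition~3.3 there).
Neither is needed.
We return to the recursion of Sturm \cite[Theorem~4.7]{St}, and observe that the mere minimality of $p$ suffices to close it.
The deterministic approximation (Theorem~\ref{th:det}) comes from the same one-step inequality.
Moreover, the recursion applies to unbounded situations when $\mu$ has finite second moment (Proposition~\ref{pr:L2}).

We mention some related work.
In $\CAT(0)$-spaces, the contraction property can also be derived by combining the variance inequality with Reshetnyak's quadruple inequality.
Quadruple inequalities have recently been used to prove contraction estimates on suitable domains in $\CAT(\kappa)$-spaces \cite{BBS,Sc}.
Our argument uses neither of these two inequalities.
In the $\delta$-hyperbolic setting, we know of no earlier proofs other than those in \cite{Oh}.

After fixing notation in Section~\ref{sc:pre}, we prove the comparison with the real line in Section~\ref{sc:line}.
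Sections~\ref{sc:W}, \ref{sc:det} and \ref{sc:LLN} treat the contraction property, the deterministic approximation and the law of large numbers.
No result from the literature is used in the proofs.

\section{Preliminaries}\label{sc:pre}

We write $\wedge$ for the minimum and $\vee$ for the maximum.

\subsection{Gromov hyperbolic spaces}

Let $\delta \ge 0$, and put $(x|y)_w :=\{ d(w,x)+d(w,y)-d(x,y) \}/2$.
Following \cite{Gr}, $(X,d)$ is \emph{$\delta$-hyperbolic} if
$(x|y)_w \ge (x|z)_w \wedge (z|y)_w -\delta$ for all $x,y,z,w \in X$.
Written out in terms of distances, this is the \emph{four-point inequality}
\begin{equation}\label{eq:4pt}
d(x,y)+d(z,w) \le \big\{ d(x,z)+d(y,w) \big\} \vee \big\{ d(y,z)+d(x,w) \big\} +2\delta.
\end{equation}
In all that follows, $(X,d)$ is $\delta$-hyperbolic and \emph{geodesic} (any two points are joined by a minimal geodesic).
It need not be complete or proper.

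\subsection{Barycentric sets}

For $m=1,2$, let $\cP^m(X)$ be the set of Borel probability measures with finite $m$-th moment.
As usual, measures are understood to be concentrated on separable subsets, so that $\mu(\supp\mu)=1$.
For $\mu,\nu \in \cP^1(X)$, $W_1(\mu,\nu)$ is the infimum of $\int d(p,q) \,\pi(dp\,dq)$ over the couplings $\pi$ of $\mu$ and $\nu$.

The \emph{barycentric set} $\cB(\mu,\ve)$ of $\mu \in \cP^1(X)$, for $\ve \ge 0$, consists of the points $x \in X$ such that
\begin{equation}\label{eq:bary}
\int_X \big\{ d^2(x',z)-d^2(x,z) \big\} \,\mu(dz) \ge -\ve \qquad \text{for all } x' \in X.
\end{equation}
The integrand is bounded in absolute value by $d(x,x')\{ d(x,z)+d(x',z) \}$, hence integrable.
This is the definition in \cite[\S 3]{Oh} with the auxiliary base point cancelled.
For $\mu \in \cP^2(X)$, the elements of $\cB(\mu,0)$ are the barycenters of $\mu$.

\section{Comparison with the real line}\label{sc:line}

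Fix $x,y \in X$ and put $L:=d(x,y)$.
We think of $x$ and $y$ as $0$ and $L$ in $\R$.
There are two natural positions for a third point $z$, namely
\[ h_-(z):=L-d(y,z), \qquad h_+(z):=d(x,z). \]
Both functions are $1$-Lipschitz, and $h_- \le h_+$.
(They are the extremal Lipschitz extensions of $x \mapsto 0$, $y \mapsto L$, as in \cite{Mc}.)
Given $s \in [0,L]$, we select the position farther from $s$:
\[ u_s(z):=\begin{cases}
 h_+(z) & \text{if } h_-(z)+h_+(z) \ge 2s, \\
 h_-(z) & \text{otherwise}.
\end{cases} \]
In either case, the triangle inequality gives
\begin{equation}\label{eq:ends}
|u_s(z)| \le d(x,z), \qquad |u_s(z)-L| \le d(y,z).
\end{equation}
Thus the distances to $x$ and $y$ do not increase when we pass to $\R$.
The distance to the intermediate point at $s$, on the other hand, almost does not decrease.

\begin{lemma}[Comparison with $\R$]\label{lm:line}
If $d(x,w)=s$ and $d(w,y)=L-s$, then every $z \in X$ satisfies
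\begin{equation}\label{eq:line}
d^2(w,z) \le \big( u_s(z)-s \big)^2 +4\delta\, d(w,z).
\end{equation}
In particular, if $s=tL$ with $t \in [0,1]$, then
\begin{equation}\label{eq:CAT}
d^2(w,z) \le (1-t)d^2(x,z) +td^2(y,z) -t(1-t)d^2(x,y) +4\delta\, d(w,z).
\end{equation}
\end{lemma}

\begin{proof}
Put $u:=u_s(z)$. Subtracting $L$ from both sides of \eqref{eq:4pt}, we get
\[ d(w,z) \le \big( h_+(z)-s \big) \vee \big( s-h_-(z) \big) +2\delta =|u-s|+2\delta. \]
For $a,b \ge 0$, the inequality $a \le b+2\delta$ implies $a^2-b^2 \le 4\delta a$.
This proves \eqref{eq:line}.
Then \eqref{eq:CAT} follows from \eqref{eq:ends} and the identity
$(u-tL)^2=(1-t)u^2+t(u-L)^2-t(1-t)L^2$.
\end{proof}

Inequality \eqref{eq:CAT} is a variant of \cite[Lemma~3.2]{Oh}, and hyperbolicity enters its proof in the same way.
For the contraction property it is essential to retain the stronger form \eqref{eq:line}.

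\section{Wasserstein contraction}\label{sc:W}

We need one more property of $u_s$, a one-sided Lipschitz bound.

\begin{lemma}[One-sided bound]\label{lm:Lip}
If $s,s' \in [0,L]$ and $s'-s \ge \delta$, then
\[ u_{s'}(q)-u_s(p) \le d(p,q)+2\delta \qquad \text{for all } p,q \in X. \]
\end{lemma}

\begin{proof}
Since $h_- \le h_+$ and both are $1$-Lipschitz, the left-hand side is at most $d(p,q)$ when $u_s(p)=h_+(p)$ or $u_{s'}(q)=h_-(q)$.
Otherwise we have $h_-(p)+h_+(p)<2s$ and $h_-(q)+h_+(q) \ge 2s'$, and subtraction gives
\[ d(x,q)+d(y,p) >d(x,p)+d(y,q)+2\delta. \]
The four-point inequality therefore forces $d(x,q)+d(y,p) \le L+d(p,q)+2\delta$.
This says that $h_+(q)-h_-(p) \le d(p,q)+2\delta$, as required.
\end{proof}

\begin{theorem}[Contraction property]\label{th:W}
Let $\mu,\nu \in \cP^1(X)$, $\ve_1,\ve_2 \ge 0$, $x \in \cB(\mu,\ve_1)$ and $y \in \cB(\nu,\ve_2)$.
With $M:=\int_X d(x,p) \,\mu(dp) +\int_X d(y,q) \,\nu(dq)$, we have
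\[ d(x,y) \le W_1(\mu,\nu) +6\delta +\sqrt{8\delta M +16\delta^2 +2(\ve_1+\ve_2)}. \]
\end{theorem}

\begin{proof}
Take any coupling $\pi$ of $\mu$ and $\nu$, and write
\[ L=d(x,y)=\int_{X \times X} d(p,q) \,\pi(dp\,dq) +2\delta +2s. \]
It suffices to show that $2s \le 4\delta +\sqrt{8\delta M +16\delta^2 +2(\ve_1+\ve_2)}$, so we may assume $s>0$.
Note that $L-2s \ge 2\delta$.
On a minimal geodesic from $x$ to $y$, let $x'$ and $y'$ be the points at distance $s$ from $x$ and from $y$, respectively.

For $p,q \in X$, put $u:=u_s(p)$ and $v:=u_{L-s}(q)$. By \eqref{eq:line} and \eqref{eq:ends},
\begin{align*}
d^2(x',p)-d^2(x,p) &\le (u-s)^2-u^2 +4\delta \{ d(x,p)+s \}, \\
d^2(y',q)-d^2(y,q) &\le (v-L+s)^2-(v-L)^2 +4\delta \{ d(y,q)+s \}.
\end{align*}
The four squares on the right add up to $2s^2+2s(v-u-L)$.
By Lemma~\ref{lm:Lip}, this is at most $2s^2+2s\{ d(p,q)+2\delta-L \}$, a function whose $\pi$-integral is $-2s^2$.
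Hence, adding the two inequalities, integrating and using \eqref{eq:bary}, we obtain
\[ -(\ve_1+\ve_2) \le -2s^2 +4\delta(M+2s). \]
Equivalently, $(2s-4\delta)^2 \le 8\delta M +16\delta^2 +2(\ve_1+\ve_2)$.
\end{proof}

For $\delta=0$ the bound is attained: take $X=\R$, $\mu=\nu$ of mean $0$, $y=-x$ and $\ve_1=\ve_2=x^2$.
To recover \cite[Theorem~4.5]{Oh}, we only have to compare constants.

\begin{corollary}[Ohta's estimate]\label{co:W}
In Theorem~$\ref{th:W}$, put $D:=\diam(\{x,y\} \cup \supp\mu \cup \supp\nu)$. Then
\[ d(x,y) \le W_1(\mu,\nu) +8\delta \vee \sqrt{54D\sqrt{D+\delta}\sqrt{\delta} +3(\ve_1+\ve_2)}. \]
\end{corollary}

\begin{proof}
If $D \le 8\delta$, then $d(x,y) \le 8\delta$.
If $D=\infty$, the claim is void for $\delta>0$ and immediate from Theorem~\ref{th:W} for $\delta=0$.
Let $8\delta<D<\infty$.
Since $M \le 2D$ and $(a+b)^2 \le 3a^2+\frac{3}{2}b^2$, the square of the error in Theorem~\ref{th:W} is at most
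\[ 132\delta^2 +24D\delta +3(\ve_1+\ve_2) \le 41D\delta +3(\ve_1+\ve_2). \]
Finally, $\delta \le \sqrt{D+\delta}\sqrt{\delta}$.
\end{proof}

\section{Deterministic approximation}\label{sc:det}

For $\tau>0$, let $\sJ^f_{\tau}(x)$ denote the set of minimizers of $f+d^2(x,\cdot)/(2\tau)$, and put
\[ t:=\frac{2\tau}{1+2\tau} \in (0,1). \]
When $f=d^2(z,\cdot)$, we have $w \in \sJ^f_{\tau}(x)$ if and only if $d(x,w)=td(x,z)$ and $d(w,z)=(1-t)d(x,z)$.
Indeed, with $a=d(x,w)$ and $b=d(w,z)$, the function to be minimized is $t^{-1}$ times
\[ tb^2+(1-t)a^2 =t(1-t)(a+b)^2 +\big( (1-t)a-tb \big)^2, \]
and $a+b \ge d(x,z)$.
Thus \eqref{eq:CAT} shows that, for such $w$ and any $p \in X$,
\begin{equation}\label{eq:step}
d^2(p,w) \le (1-t)d^2(p,x) +td^2(p,z) -t(1-t)d^2(x,z) +4\delta\, d(p,w).
\end{equation}
This is the only consequence of hyperbolicity used from now on.

For a bounded set $\Omega \subset X$ of diameter $D$, the estimates in \cite{Oh} are stated in terms of
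\[ \Theta:=(8D+8\delta) \vee \bigg[ (4+8\tau)D \bigg( \frac{1}{\tau} \wedge \frac{2D}{\delta} \bigg) \bigg], \]
where $2D/\delta:=\infty$ if $\delta=0$.
Since $(4+8\tau)/\tau=8/t$, we have
\begin{equation}\label{eq:Theta}
\frac{\Theta\delta}{2} \ge \frac{4D\delta}{t} \wedge 4D^2.
\end{equation}

\begin{theorem}[Cyclic iteration]\label{th:det}
Let $z_1,\ldots,z_n \in X$ and $f_i:=d^2(z_i,\cdot)$, and suppose that $p$ minimizes $f:=\sum_{i=1}^n f_i$.
Let $\tau>0$, $y_0 \ne p$, and $y_{kn+i} \in \sJ^{f_i}_{\tau}(y_{kn+i-1})$ for $k \ge 0$, $1 \le i \le n$.
Suppose that $p$, the $z_i$ and the $y_j$ $(j \ge 0)$ lie in a set $\Omega$ of diameter $D<\infty$.
Then, for every $\ve>0$, there is an integer $0 \le k_0<d^2(p,y_0)/(2\tau\ve)$ satisfying both
\begin{align}
f(y_{k_0n}) &\le f(p) +\frac{n\Theta\delta}{2} +2n(n+1)D^2\tau +\ve, \label{eq:det1}\\
d^2(p,y_{k_0n}) &\le \frac{\Theta\delta}{2} +4(n+1)D^2\tau +\frac{\ve}{n}. \label{eq:det2}
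\end{align}
\end{theorem}

\begin{proof}
If $\Theta\delta/2 \ge 4D^2$, then $k_0=0$ works.
By \eqref{eq:Theta}, we may therefore assume $4D\delta/t \le \Theta\delta/2$.
Let $j=kn+i$, and apply \eqref{eq:step} with $(x,z,w)=(y_{j-1},z_i,y_j)$.
Subtract $(1-t)d^2(p,y_j)$, divide by $t$, and use $(1-t)d^2(y_{j-1},z_i) \ge f_i(y_j)$.
This gives
\[ d^2(p,y_j)+f_i(y_j)-f_i(p) \le \frac{d^2(p,y_{j-1})-d^2(p,y_j)}{2\tau} +\frac{\Theta\delta}{2}. \]
We sum over the first $K:=\lceil d^2(p,y_0)/(2\tau\ve) \rceil$ cycles.
The right-hand side telescopes, so some cycle $k_0 \le K-1$ satisfies
\begin{equation}\label{eq:cycle}
\sum_{i=1}^n d^2(p,y_{k_0n+i}) +\sum_{i=1}^n f_i(y_{k_0n+i}) \le f(p) +\frac{n\Theta\delta}{2} +\ve.
\end{equation}
Each step has length at most $tD \le 2D\tau$, and $d^2(c,\cdot)$ is $2D$-Lipschitz on $\Omega$ for $c \in \Omega$.
Hence, replacing every $y_{k_0n+i}$ by $y_{k_0n}$ increases each of the two sums by at most
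$\sum_{i=1}^n 4iD^2\tau=2n(n+1)D^2\tau$.
Doing this in the second sum and discarding the first, we get \eqref{eq:det1}.
Doing it in both and using $f(y_{k_0n}) \ge f(p)$, we get \eqref{eq:det2}.
\end{proof}

This contains \cite[Theorem~5.2]{Oh}: \eqref{eq:det1} is the first estimate there,
and the second has the larger quantity $(16D+\Theta)\delta+16\delta^2+4(n+1)D^2\tau+2\ve/n$ in place of the right-hand side of \eqref{eq:det2}.
The telescoping is the usual one for cyclic proximal methods \cite{Ba,OP,Oh}.
What replaces the variance inequality is the first sum in \eqref{eq:cycle}.

The condition $y_0 \ne p$ is implicit in \cite{Oh}, since the strict bound on $k_0$ cannot hold without it.
For $y_0=p$, both estimates are trivially true with $k_0=0$.
The same comment applies to $S_0$ below.

\section{The law of large numbers}\label{sc:LLN}

Let $(Z_i)_{i \ge 1}$ be independent random variables in $X$ with common distribution $\mu \in \cP^2(X)$, and let $p \in \cB(\mu,0)$.
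Given $\tau>0$ and a point $S_0 \in X$, choose
\[ S_{k+1} \in \sJ^{f_k}_{\tau}(S_k), \qquad f_k:=d^2(Z_{k+1},\cdot). \]
As is implicit in \cite{Oh}, the choices are measurable and do not anticipate later samples, so that $Z_{k+1}$ is independent of $S_k$.
We keep the notation $t$ and $\Theta$ of the previous section, and put
\[ a_k:=\E\big[ d^2(p,S_k) \big], \qquad V:=\int_X d^2(p,z) \,\mu(dz). \]
Each $a_k$ is finite, because $d(p,S_{k+1}) \le 2d(p,S_k)+d(p,Z_{k+1})$.

By independence and the minimality of $p$, we have $\E[d^2(S_k,Z_{k+1})] \ge V$.
Taking expectations in \eqref{eq:step} with $(x,z,w)=(S_k,Z_{k+1},S_{k+1})$, we therefore find
\begin{equation}\label{eq:rec}
a_{k+1} \le (1-t)a_k +t^2V +4\delta\, \E\big[ d(p,S_{k+1}) \big].
\end{equation}

\begin{theorem}[Law of large numbers]\label{th:LLN}
Suppose that $p$, $\supp\mu$ and all the $S_k$ lie in a set $\Omega$ of diameter $D<\infty$.
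Then, for every $k \ge 0$,
\begin{equation}\label{eq:LLN}
\E\big[ d^2(p,S_k) \big] \le \frac{d^2(p,S_0)}{(1+2\tau)^k} +2D^2\tau +\frac{\Theta\delta}{2}.
\end{equation}
In particular, if $S_0 \ne p$ and $\ve>0$, there is an integer $0 \le k_0<d^2(p,S_0)/(\tau\ve)$ with
\[ \E\big[ d^2(p,S_{k_0}) \big] \le 2D^2\tau +\frac{\Theta\delta}{2} +\ve. \]
\end{theorem}

\begin{proof}
By \eqref{eq:rec}, $a_{k+1} \le (1-t)a_k+t^2D^2+4D\delta$, and hence
\[ a_k \le (1-t)^k a_0 +tD^2 +\frac{4D\delta}{t}. \]
Since also $a_k \le D^2$, \eqref{eq:LLN} follows from \eqref{eq:Theta}, $t \le 2\tau$ and $1-t=(1+2\tau)^{-1}$.

For the last assertion, take $k_0=0$ if $\tau \ge 1/2$.
Otherwise let $k_0$ be the largest integer less than $a_0/(\tau\ve)$.
Then $(1+2\tau)^{k_0} \ge 1+2\tau k_0 \ge \tau(k_0+1) \ge a_0/\ve$.
\end{proof}

This contains \cite[Theorem~6.1]{Oh}, where the bound is $8D^2\tau+(\Theta+16D+16\delta)\delta+\ve$ with the same range of $k_0$.

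The boundedness of $(S_k)$ is a hypothesis on the trajectory, and it is pointed out in \cite[\S 5]{Oh} that such a condition is hard to control.
Since the error in \eqref{eq:rec} involves only $d(p,S_{k+1})$, it can instead be absorbed into the left-hand side.

\begin{proposition}[Unbounded case]\label{pr:L2}
For $\mu \in \cP^2(X)$, $p \in \cB(\mu,0)$ and $(S_k)$ as above, with no boundedness assumption, we have
\[ \E\big[ d^2(p,S_k) \big] \le \frac{d^2(p,S_0)}{(1+\tau)^k} +2tV +\frac{16\delta^2}{t^2}
 \qquad \text{for all } k \ge 0. \]
\end{proposition}

\begin{proof}
Put $C:=2tV+16\delta^2/t^2$.
Inserting $4\delta\, d(p,S_{k+1}) \le (t/2)d^2(p,S_{k+1})+8\delta^2/t$ into \eqref{eq:rec}, we get
\[ \Big( 1-\frac{t}{2} \Big)(a_{k+1}-C) \le (1-t)(a_k-C). \]
Since $(1-t)/(1-t/2)=(1+\tau)^{-1}$, the claim follows by induction.
\end{proof}

If $0<8\delta^2<V$, we can choose $\tau$ so that $t=2(\delta^2/V)^{1/3}$, and then
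\[ \limsup_{k \to \infty} \E\big[ d^2(p,S_k) \big] \le 8(V\delta)^{2/3}. \]
The corresponding error in \cite{Oh}, in the bounded case, is of order $\delta^{1/2}$.

\begin{remark}[Further problems]
We have not addressed whether the exponent $2/3$ above is optimal.
It would also be of interest to have a version of Theorem~\ref{th:det} without the assumption that the iterates stay in a given bounded set.
\end{remark}

\end{document}
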